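# The Order-Optimal Trade-off between Faithfulness, Budget Balance and Individual Rationality in Allocating a Fixed Number of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact maximization of welfare among $N$ agents who share $K$ resources with capacities proportional to $N$. Each agent has a private, bounded, concave valuation and a private, bounded, convex local constraint. An agent may run the manager's learning algorithm with a false valuation, and we ask how small its gain can be made. Suppose that no honest agent may lose more than $\Lambda$ by participating. For every fixed $K$ and large $N$, the least worst-case gain under a balanced budget has order exactly $1/\log(2+\min\{N,\Lambda\})$. The same holds for the least imbalance per agent when no gain is allowed. No smoothness or substitutability is assumed. Thus the gain cannot vanish under individual rationality, and its optimal order is $1/\log N$ without it. It also cannot vanish unless $K=o(\log N)$. The construction rests on a deconvolution theorem for convex functions of several variables. For Lipschitz, strongly concave valuations sampled with bounded variance, a direct variable sample-size algorithm attains the upper bound, and its allocations converge in mean square.

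**Keywords:** mechanism design, resource allocation, faithful implementation, budget balance.

## 1. Introduction

Charging networks, power systems and communication networks divide several limited resources among users whose preferences and constraints are private. A common approach is to choose payments that make the optimal allocation a Nash equilibrium, and to supply an algorithm through which the agents learn it [1–3]. Garjani, Shokri and Kebriaei [1] pursue this approach for stochastic valuations and private local constraints. They ask for an optimal allocation, budget balance, individual rationality and dynamic stability.

The learning algorithm, however, is executed by the same selfish agents. Any of them can run it with a false valuation and so move its limit. An algorithm that offers no such gain is called *faithful* [4,5]. On rich domains, faithfulness and efficiency force Groves payments [5,7], and these cannot in general balance the budget [6]. The question is therefore how closely the four properties of [1] can be combined with faithfulness. In regular large markets, the gain from manipulating prices vanishes [8]. Private local constraints destroy this regularity: when demand limits bind, one agent can move the price by a constant amount in a market of any size.

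The closest earlier results concern the redistribution of Groves payments through rebates computed from the other agents' reports [9,10]. Identical indivisible objects are treated in [11,12]. For unit demands, Moulin [11] bounds the ratio of imbalance to welfare by $O(N^{-1/2})$. He also shows that voluntary participation prevents it from vanishing when the ratio of objects to agents exceeds one half. In [13] he obtains vanishing ratios for several classes of smooth costs of one variable, and notes that his method loses these properties without smoothness. Rebates for one divisible good with scalar bids are designed in [14]. Recently, Guo [15] used complex analysis to obtain the ratio $O(1/\log\log N)$ for a binary public project, where each type is one real number. These results do not cover general concave valuations of several resources.

**Table 1.** Comparison with related works. The rates in [11,15] are relative to welfare, while ours are per agent.

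| Study | Types | Gain from a false type | Imbalance |
|---|---|---|---|
| [1–3] | smooth concave | not bounded there | zero at equilibrium |
| [4,5] | general | zero (in the limit) | not controlled |
| [11] | unit demand | zero | $O(N^{-1/2})$ |
| [15] | one scalar | zero | $O(1/\log\log N)$ |
| This paper, $\Lambda=\infty$ | bounded concave, fixed $K$ | zero | $\Theta(1/\log N)$ |
| This paper, $\Lambda=\infty$ | bounded concave, fixed $K$ | $\Theta(1/\log N)$ | zero |

Our results concern exactly optimal allocations, bounded valuations and demands, capacities proportional to $N$, and large $N$. They do not rely on any result of [1]. The main contributions are the following.

- **Payments for all concave valuations.** For fixed $K$, we construct a balanced rule with gain $O(1/\log(2+\min\{N,\Lambda\}))$, where $\Lambda$ bounds the loss from participation. A Groves rule achieves the same bound on the imbalance per agent (Theorem 1). The resources may be complements. The main tool is a deconvolution theorem for convex functions (Proposition 2).
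- **Matching lower bound.** No rule improves this order, even for strongly concave quadratic valuations with private demand limits (Theorem 2). Hence every mechanism with the four properties sought in [1] offers some agent, at some profile, a gain bounded below independently of $N$.
- **Many resources.** The gain and the imbalance per agent can both vanish only if $K=o(\log N)$ (Theorem 3).
- **Learning from samples.** For Lipschitz, strongly concave valuations sampled with bounded variance, an algorithm attains the upper bound. It is feasible and balanced at every iteration (Theorem 4).

## 2. Problem Formulation

### 2.1 Resource allocation network

There are $N$ agents and $K$ resources with capacity vector $c$. The *type* of agent $n$ consists of a set $\mathcal X_n$ and a valuation $V_n:\mathcal X_n\to\mathbb R$. We denote the type by $V_n$ and write $V=(V_n,V_{-n})$ for a profile.

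**Assumption 1.** The set $\mathcal X_n\subset[0,1]^K$ is convex and compact and contains $0$. The function $V_n$ is continuous and concave, with $V_n(0)=0$ and $|V_n|\le1$.

**Assumption 2.** For a fixed $w\in(0,1/8]$, every capacity satisfies $4w\le c_k/N\le1-4w$.

Both assumptions hold throughout. The manager wants to solve
$$W(V):=\max\Big\{\sum_nV_n(x_n):\ x_n\in\mathcal X_n,\ \sum_nx_n\le c\Big\}.\tag{1}$$
We have $0\le W\le N$. A change of one type changes $W$ by at most $1$, because each agent adds between $0$ and $1$ to the optimal welfare of the others.

### 2.2 Incentive mechanism design problem

A *rule* assigns allocations $x_n(V)$ and payments $t_n(V)$ to each profile. The utility of an honest agent is $U_n(V):=V_n(x_n(V))-t_n(V)$. For $\varepsilon,\beta\ge0$ and $\Lambda\in[0,\infty]$, an *$(\varepsilon,\beta,\Lambda)$-rule* has the following properties at every profile.

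- **P1) Efficiency:** $x(V)$ solves (1).
- **P2) Faithfulness up to $\varepsilon$:** if $V'=(V_n',V_{-n})$ and $x_n(V')\in\mathcal X_n$, then $V_n(x_n(V'))-t_n(V')\le U_n(V)+\varepsilon$.
- **P3) Budget balance up to $\beta$ per agent:** $|\sum_nt_n(V)|\le N\beta$.
- **P4) Individual rationality up to $\Lambda$:** $U_n(V)\ge-\Lambda$ for all $n$.

We write
$$\ell:=\log(2+\min\{N,\Lambda\}).$$

**Remark 1.** Consider any mechanism whose learning algorithm converges to an optimal allocation, with convergent expected payments. Its limit outcome is a rule satisfying P1, whatever messages it uses. An agent who runs the algorithm as type $V_n'$ produces the limit outcome of $(V_n',V_{-n})$. Lower bounds for rules therefore apply to all such mechanisms. The properties sought in [1] correspond to $\beta=\Lambda=0$.

**Remark 2.** Exact efficiency is essential. One may exclude one agent and hand it the Clarke payments of the others [6,16]. This gives $\varepsilon=\beta=\Lambda=0$ and loses at most one unit of welfare.

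## 3. Specification of the Payment Function

In this section, $C$ denotes constants that depend only on $K$ and $w$.

### 3.1 Payments from leave-one-out estimates

As in the redistribution literature [9–12], the design reduces to estimating $W$ while ignoring one agent.

**Proposition 1.** Let $h_n$ depend only on $V_{-n}$, and put $H:=\frac1N\sum_nh_n$. Suppose that $|W-H|\le r$ and $|W-h_n|\le M$ for all $n$ and all profiles. With any optimal allocation, the payments
$$t_n=V_n(x_n)-W/N-H+h_n\tag{2}$$
give a $(2r+1/N,\,0,\,M+r)$-rule. The payments
$$t_n=V_n(x_n)-W+(1-1/N)h_n+r\tag{3}$$
give a $(0,\,2r,\,M+r)$-rule with $\sum_nt_n\ge0$.

**Proof.** The payments (2) sum to zero, and $U_n=W/N+H-h_n\ge-M-r$. Suppose that agent $n$ reports $V_n'$, and mark the resulting quantities with primes. If it consumes $y\in\mathcal X_n$ with $y\le x_n'$, its utility is
$$\Big[V_n(y)+\sum_{m\ne n}V_m(x_m')\Big]-(W'-H')+W'/N-h_n.\tag{4}$$
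The bracket is at most $W$, with equality for honest behavior. The remaining terms vary by at most $2r+1/N$.

Under (3), the utility is the same bracket plus a function of $V_{-n}$, so there is no gain. Moreover, $\sum_nt_n=Nr-(N-1)(W-H)\in[0,2Nr]$ and $U_n=(1-1/N)(W-h_n)+W/N-r\ge-M-r$. $\square$

### 3.2 Deconvolution of convex functions

Averaging over the ignored agent blurs an estimate by the distribution of the demands. We must undo this blur. For a compactly supported probability measure $\nu$ on $\mathbb R^K$, define
$$(Au)(z):=\int u(z+\theta)\,\nu(d\theta),\qquad a(\omega):=\int e^{i\omega\cdot\theta}\,\nu(d\theta).$$
The operator $A$ multiplies Fourier transforms by $a$. Logarithmic rates are familiar in statistical deconvolution [17]. Here, however, $a$ may vanish on hypersurfaces, and the error must be uniform on all of $\mathbb R^K$.

We write $B(x,r)$ for a closed Euclidean ball. The *spectrum* $\operatorname{spec}f$ is the support of the distributional Fourier transform of $f$. The first lemma is a small-ball version of the classical minimum modulus estimate [18].

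**Lemma 1.** Let $\nu$ be supported in $B(0,\sigma)$, and let $D\ge\sigma\ge1$. Suppose that $|a(\omega_0)|\ge e^{-D}$ for some $\omega_0\in\mathbb R^K$. Then, for $0<r\le2$ and $\kappa\ge54$,
$$\operatorname{vol}\{\omega\in B(\omega_0,r):|a(\omega)|\le e^{-\kappa D}\}\le C(r/8)^{\kappa/72}.$$

**Proof.** Fix a unit vector $e$. Put $f(\zeta):=e^{-8\sigma}a(\omega_0+8\zeta e)$ and $\tau:=r/8\le1/4$. Then $f$ is entire, $|f|\le1$ on the unit disc, and $|f(0)|\ge e^{-9D}$. Let $\zeta_1,\dots,\zeta_m$ be its zeros in $|\zeta|<\sqrt\tau$, with multiplicity, and write
$$f(\zeta)=f_1(\zeta)\prod_j\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}.$$
The maximum principle gives $|f_1|\le1$. Evaluation at $0$ then gives $|f_1(0)|\ge e^{-9D}$ and $m\le18D/\log(1/\tau)$. The function $-\log|f_1|$ is nonnegative and harmonic on $|\zeta|<\sqrt\tau$. Since $\tau\le\sqrt\tau/2$, Harnack's inequality gives $|f_1|\ge e^{-27D}$ on $[-\tau,\tau]$.

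Suppose that $|f(t)|\le e^{-\kappa D}$ at a point of this interval. Then $\prod_j|t-\zeta_j|\le2^me^{-\kappa D/2}$, so $m\ge1$. By the inequality of arithmetic and geometric means,
$$\frac1m\sum_j|t-\zeta_j|^{-1/2}\ge2^{-1/2}\tau^{-\kappa/72}.$$
The left side has integral at most $4\sqrt\tau\le2$ over $[-\tau,\tau]$. These points $t$ therefore have measure at most $3\tau^{\kappa/72}$. Integration in polar coordinates about $\omega_0$ proves the claim. $\square$

Let $F$ be convex and 1-Lipschitz on $\mathbb R^K$, and let $L\ge2$. Call a point $x$ *$L$-flat* if there are a unit vector $e$ and a number $s\in[-1,1]$ such that $|v\cdot e-s|\le L^{-4}$ for every subgradient $v$ of $F$ at a point of $B(x,L^3)$.

**Lemma 2.** At most $CL^{10K}$ points of $L\mathbb Z^K$ are not $L$-flat.

**Proof.** Suppose that $x$ is not flat. The convex hull $G$ of the subgradients over $B(x,L^3)$ has width at least $L^{-4}$ in every direction. By John's theorem [19], a convex body contains an ellipsoid whose dilation by $K$ about its center contains the body. Thus $G\supset B(v_x,2r)$ for some $v_x$, where $r:=L^{-4}/(4K)$.

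Every $v\in G$ satisfies $F(y)\ge F(x)+v\cdot(y-x)-2L^3$ for all $y$. Hence, for $v\in B(v_x,r)$,
$$F(y)-v\cdot y\ge F(x)-v\cdot x+r|y-x|-2L^3.$$
So $F(y)-v\cdot y$ has minimizers, and all of them lie within $2L^3/r$ of $x$. Consequently, two non-flat points more than $4L^3/r$ apart have disjoint balls $B(v_x,r)$.

These balls lie in the unit ball. A maximal family of non-flat lattice points with this separation thus has at most $r^{-K}$ members. Each member has at most $C(L^2/r)^K$ lattice points within distance $4L^3/r$. The product of these bounds is $CL^{10K}$. $\square$

Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. In every dimension, define kernels by $\hat\varphi_s(\omega):=\vartheta(|\omega|/s)$ and $\rho:=\varphi_1-\varphi_{1/2}$. Convolution with $\rho$ annihilates affine functions. Integrating $\rho$ along a direction gives the kernel $\rho$ of one dimension less.

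The next lemma moves one frequency band of $F$ away from the small values of $a$.

**Lemma 3.** For every $K\ge0$ there is $C_K\ge2$ with the following property. Let $F$ be convex and 1-Lipschitz on $\mathbb R^K$, let $\nu$ be supported in $B(0,\sigma)$ with $\sigma\ge1$, and let $0<\eta\le1/2$. Then some bounded continuous real function $f$ satisfies
$$\|\rho*F-f\|_\infty\le C_K\eta,\qquad\operatorname{spec}f\subset B(0,2)\cap\{|a|\ge\eta^{C_K\sigma}\}.$$

**Proof.** We use induction on $K$. For $K=0$, we have $\rho*F=0$ and take $f=0$. For $K\ge1$, put
$$g:=\rho*F,\qquad\delta:=\eta^{C_{K-1}\sigma}\le e^{-\sigma},\qquad Z:=\{|a|\ge\delta\}.$$
Note that $|g|\le C$. Use the scales $L_j:=\eta^{-2^j}$ for $0\le j\le j_*$, where $j_*$ is the first index with $L_{j_*}\ge4\sigma/\delta$. They satisfy $\sum_{l>j}1/L_l\le1/L_j$ and $\sum_j1/L_j\le2\eta$.

*Step 1: approximation near a flat point.* Let $x\in L_j\mathbb Z^K$ be $L_j$-flat, with data $e$ and $s$. Let $\Pi$ be the orthogonal projection onto $x+e^\perp$, and put $\tilde F(y):=F(\Pi y)+s\,e\cdot(y-x)$. The difference $|F-\tilde F|$ is at most $1/L_j$ on $B(x,L_j^3)$ and at most $2|y-x|$ everywhere. Hence
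$$|F(y)-\tilde F(y)|\le1/L_j+2|y-x|^2/L_j^3.$$
The function $\rho*\tilde F$ is constant along $e$. On $x+e^\perp$ it equals the $(K-1)$-dimensional convolution of $\rho$ with the restriction of $F$. The projection of $\nu$ onto $e^\perp$ has transform $a|_{e^\perp}$. Apply the induction hypothesis to this restriction and this projection, and extend the result constantly along $e$. We obtain $f_{j,x}$ with $|f_{j,x}|\le C$, spectrum in $Z\cap B(0,2)$, and
$$|g(z)-f_{j,x}(z)|\le C\big(\eta+1/L_j+|z-x|^2/L_j^3\big).\tag{5}$$

*Step 2: a partition of unity over all scales.* Fix a nonnegative Schwartz function $\chi$ with integral $1$ and spectrum in $B(0,1)$. For $x\in L_j\mathbb Z^K$, let $\chi_{j,x}$ be the convolution of $L_j^{-K}\chi(\cdot/L_j)$ with the indicator of the cube of side $L_j$ centered at $x$. These functions have spectrum in $B(0,1/L_j)$, and
$$\sum_x\chi_{j,x}=1,\qquad\sum_x\chi_{j,x}(z)|z-x|^2\le CL_j^2.$$
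Let $b_j$ be the sum of $\chi_{j,x}$ over the points $x$ that are not $L_j$-flat. Lemma 2 gives $\int b_j\le CL_j^{11K}$. For $-1\le j\le j_*$, put $p_j:=\prod_{j<l\le j_*}b_l$. Then
$$p_{-1}+\sum_{j\ge0}p_j(1-b_j)=1.$$
Define
$$G_{-1}:=p_{-1}g,\qquad G_j:=p_j\sum_{x\ L_j\text{-flat}}\chi_{j,x}f_{j,x}\quad(j\ge0).$$
By (5),
$$\Big|g-\sum_{j\ge-1}G_j\Big|\le\sum_{j\ge0}\big(C\eta\,p_j(1-b_j)+C/L_j\big)\le C\eta.$$
Since $g=\varphi_2*g$, the sum $\sum_j\varphi_2*G_j$ is also within $C\eta$ of $g$. The spectrum of a product lies in the sum of the spectra, so
$$\operatorname{spec}G_j\subset Z+B(0,2/L_j)\qquad(j\ge0).\tag{6}$$
As $a$ is $\sigma$-Lipschitz, $|a|\ge\delta/2$ on $\operatorname{spec}G_{j_*}$. Every other term satisfies $|G_j|\le Cb_{j+1}$. Therefore
$$\|G_{-1}\|_1\le C\eta^{-11K},\qquad\|G_j\|_1\le CL_j^{22K}\quad(0\le j<j_*).\tag{7}$$

*Step 3: removal of the remaining frequencies.* Put $\kappa:=72(23K+1)$ and $E:=B(0,2)\cap\{|a|<\delta^\kappa\}$. For each $j<j_*$, set the Fourier transform of $\varphi_2*G_j$ to zero on $E$. The function stays real because $E$ is symmetric. It changes uniformly by at most
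$$C\|G_j\|_1\operatorname{vol}(E\cap\operatorname{spec}G_j).$$

Let $j\ge0$. By (6), the set $E\cap\operatorname{spec}G_j$ is covered by $CL_j^K$ balls of radius $3/L_j$ with centers in $Z$. Lemma 1 with $D=\log(1/\delta)$ bounds its volume by $CL_j^{K-\kappa/72}$. By (7), the change is at most $C/L_j$.

For $j=-1$, apply Lemma 1 with $\omega_0=0$, $D=\sigma$, $r=2$, and exponent $\kappa C_{K-1}\log(1/\eta)$. This gives $\operatorname{vol}E\le C\eta^{\kappa/72}$, so the change is at most $C\eta$.

Let $f$ be the sum of $\varphi_2*G_{j_*}$ and the modified terms. It is within $C\eta$ of $g$, and its spectrum lies in $B(0,2)\cap\{|a|\ge\delta^\kappa\}$. This completes the induction. $\square$

**Proposition 2 (deconvolution).** Let $F$ be convex and 1-Lipschitz on $\mathbb R^K$, let $\nu$ be any probability measure on $B(0,1)$, and let $\Omega\ge1$. There is a real function $u$ with
$$\|Au-F\|_\infty\le C/\Omega,\qquad\|u-F\|_\infty\le e^{C\Omega},\qquad\operatorname{Lip}(u)\le e^{C\Omega}.$$

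**Proof.** We may assume that $\Omega$ is a power of two. We have $\|F-\varphi_\Omega*F\|_\infty\le C/\Omega$. With $F^s(y):=sF(y/s)$,
$$(\varphi_\Omega*F)(z)=(\varphi_{1/2}*F)(z)+\sum_{s=1,2,4,\dots,\Omega}s^{-1}(\rho*F^s)(sz).$$
Apply Lemma 3 to $F^s$ and the dilation of $\nu$ by $s$, with $\sigma=s$ and $\eta=(s/(2\Omega))^2$. The term with index $s$ is then replaced, with error at most $Cs/\Omega^2$, by a function on whose spectrum
$$|\omega|\le2s,\qquad|a(\omega)|\ge\exp\big(-2C_Ks\log(2\Omega/s)\big)\ge e^{-C\Omega}.$$
These errors sum to at most $C/\Omega$. On the spectrum of $\varphi_{1/2}*F$, we have $\operatorname{Re}a\ge\cos(1/2)>1/2$. We thus obtain $F_1$ with $\|F-F_1\|_\infty\le C/\Omega$ and spectrum in $B(0,2\Omega)\cap\{|a|\ge\delta\}$, where $\delta=e^{-C\Omega}\le1/2$.

Define a real Schwartz function $k$ by
$$\hat k:=\hat\varphi_{8\Omega}\,\frac{1-\vartheta(2|a|/\delta)}{a},$$
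with value $0$ where $a=0$. Then $\hat k=1/a$ near $\operatorname{spec}F_1$, and $\hat k(0)=1$. All partial derivatives of $a$ are bounded by $1$, so those of $\hat k$ up to order $K+2$ are bounded by $e^{C\Omega}$. Integration by parts gives
$$\int\big((1+|y|)|k(y)|+|\nabla k(y)|\big)\,dy\le e^{C\Omega}.$$
Put $u:=k*F_1$. Then $Au=F_1$. The other two bounds follow from $u=k*F+k*(F_1-F)$ and $\int k=1$. $\square$

By scaling and a change of sign, Proposition 2 also holds for concave $C$-Lipschitz functions and measures on $[0,1]^K$.

### 3.3 Construction of the estimates

A type is a whole function, whereas Proposition 2 concerns vectors in $\mathbb R^K$. We bridge this gap by replacing each member of a small random group with a single bundle.

**Proposition 3.** For all large $N$ and all $\Omega\ge1$, there are functions $h_n(V_{-n})$ with
$$|W-H|\le C/\Omega+e^{C\Omega}N^{-1/C},\qquad|W-h_n|\le e^{C\Omega}.$$

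**Proof.** For prices $\lambda\ge0$, define
$$\pi_n(\lambda):=\max_{x\in\mathcal X_n}\big(V_n(x)-\lambda\cdot x\big)\in[0,1],\qquad f(\lambda):=\lambda\cdot c+\sum_n\pi_n(\lambda).$$
Since $0$ is strictly feasible, Lagrange duality gives $W=\min_{\lambda\ge0}f$. A minimizer satisfies $\lambda\cdot c\le N$. It therefore lies in $\mathcal P:=\{\lambda\ge0:|\lambda|_1\le P\}$, where $P:=1/(4w)$. For $\lambda\in\mathcal P$, the regret of agent $n$ at a bundle $x$ is
$$e_n(x,\lambda):=\pi_n(\lambda)-V_n(x)+\lambda\cdot x\in[0,2+P].$$

*Step 1: replacing a group by bundles.* Let $m:=\lceil N^{1/(3K+3)}\rceil$. For a set $T$ of $2m$ agents, put $f_T:=f-\sum_{j\in T}\pi_j$ and
$$\Phi_T(z):=\min_{\lambda\in\mathcal P}\big(f_T(\lambda)+\lambda\cdot z\big),\qquad\mathcal P_T:=\{\lambda\in\mathcal P:f_T(\lambda)\le\min_{\mathcal P}f_T+2mP\}.$$
Both depend only on the agents outside $T$. The function $\Phi_T$ is concave and $P$-Lipschitz.

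For $j\in T$, let $\theta_j\in\mathcal X_j$ minimize $\max_{\lambda\in\mathcal P_T}e_j(\cdot,\lambda)$, with ties broken using only $V_j$ and $\mathcal P_T$. Put $z_T:=-\sum_{j\in T}\theta_j$ and
$$W_T:=\sum_{j\in T}V_j(\theta_j)+\Phi_T(z_T)=\min_{\lambda\in\mathcal P}\Big(f(\lambda)-\sum_{j\in T}e_j(\theta_j,\lambda)\Big).$$
Because $-2mP\le\lambda\cdot z_T\le0$, this minimum is attained in $\mathcal P_T$. Moreover,
$$\mathcal P_T\subset\mathcal P^*:=\{\lambda\in\mathcal P:f(\lambda)\le W+2m(P+1)\}.$$
Let $x^o$ solve (1), and put $d_j:=\max_{\lambda\in\mathcal P^*}e_j(x_j^o,\lambda)$. These numbers do not depend on $T$. By the choice of $\theta_j$,
$$0\le W-W_T\le\sum_{j\in T}d_j.$$

On $\mathcal P^*$, we have $\sum_{j=1}^Ne_j(x_j^o,\lambda)\le f(\lambda)-W\le Cm$. Each summand is nonnegative and $\sqrt K$-Lipschitz in $\lambda$. Take a net in $\mathcal P^*$ of mesh $N^{-1/(K+1)}$ with at most $CN^{K/(K+1)}$ points. Bounding each maximum over the net by the sum over the net gives $\sum_jd_j\le CmN^{K/(K+1)}$. For a uniformly random $T$, it follows that
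$$\mathbb E[W-W_T]\le CN^{-1/(3K+3)},\qquad\mathbb E[W-W_T\mid n\in T]\le C.\tag{8}$$

*Step 2: the estimates.* Split $T$ uniformly at random into sets $S$ and $S'$ of size $m$. Let $\nu_S$ and $\nu_{S'}$ be the empirical distributions of their bundles. Choose $u$ by Proposition 2, as a function of the pair $(\Phi_T,\nu_{S'})$ only. For $n\in S$, put
$$h_{n,S,S'}:=\frac{2m}{2m-1}\sum_{j\in T\setminus\{n\}}V_j(\theta_j)+u(z_T+\theta_n).$$
This does not depend on $V_n$, since $z_T+\theta_n$ involves only the other members of $T$. Define $h_n:=\mathbb E[h_{n,S,S'}\mid n\in S]$, which is a finite average. We have $|h_{n,S,S'}-W_T|\le e^{C\Omega}$, so (8) gives $|W-h_n|\le e^{C\Omega}$.

A uniform member of $S$ is a uniform member of $T$. Hence
$$H=\mathbb E\Big[\sum_{j\in T}V_j(\theta_j)+\int u(z_T+\theta)\,\nu_S(d\theta)\Big].$$
With $\nu_{S'}$ in place of $\nu_S$, the bracket is within $C/\Omega$ of $W_T$.

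To compare the two measures, fix $T$ and cut $[0,1]^K$ into $l^K$ equal cubes. If a cube $Q$ contains $n_Q$ bundles, the number of them that belong to $S$ has mean $n_Q/2$ and variance at most $n_Q$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_Q|\nu_S(Q)-\nu_{S'}(Q)|\le C\sqrt{l^K/m}.$$
Taking $l=\lceil m^{1/(K+2)}\rceil$, we get
$$\mathbb E\sup_{\operatorname{Lip}(v)\le1}\Big|\int v\,d(\nu_S-\nu_{S'})\Big|\le C/l+C\sqrt{l^K/m}\le Cm^{-1/(K+2)}.$$
Together with $\operatorname{Lip}(u)\le e^{C\Omega}$ and (8), this bounds $|W-H|$ as claimed. $\square$

**Theorem 1.** Fix $K$ and $w$. For all large $N$ and every $\Lambda\in[0,\infty]$, there is a $(C/\ell,0,\Lambda)$-rule. There is also a $(0,C/\ell,\Lambda)$-rule whose total payment is never negative.

**Proof.** If $\min\{N,\Lambda\}$ exceeds a large constant, let $\Omega$ be a small constant multiple of $\ell$. Proposition 3 then gives $r\le C/\ell$ and $M+r\le\Lambda$, and Proposition 1 applies.

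Otherwise $\ell$ is bounded. The payments $t_n=V_n(x_n)-W/N$ give a $(3,0,0)$-rule. The Clarke payments, which lie in $[0,V_n(x_n)]$, give a $(0,1,0)$-rule. $\square$

## 4. Limits of All Payment Functions

In this section, the constants $C$ and $c_0>0$ and the threshold for "large $N$" depend only on $w$.

### 4.1 Test functions

Exact budget balance is classically refuted by an alternating sum over profiles [20]. We use a smoothed version of such a sum. Put $g_n:=U_n-W$. Every efficient rule satisfies
$$(N-1)W=-\sum_ng_n-\sum_nt_n.\tag{9}$$

Let $\chi$ be the convolution square of a nonzero, nonnegative, smooth, even function supported in $[-1/2,1/2]$. For $s\in\mathbb Z$, put
$$\tau(s):=\int\chi(t)\cos(ts)\,dt\ge0,\qquad k_0(s):=(-1)^s\tau(s).$$
Normalize $\chi$ so that $\sum_s\tau(s)=1$. The function $\tau$ decays faster than any power. Also $\sum_sk_0(s)=0$, because $\chi(\pi)=0$.

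Let $Dk(s):=(k(s)+k(s+1))/2$. At frequency $\pi+t$ with $|t|\le1$, the multiplier of $D$ has modulus $|\sin(t/2)|\le\sin(1/2)<1/2$. Four integrations by parts give
$$|D^lk_0(s)|\le C2^{-l}(1+|s|)^{-4}\qquad(l\ge0).\tag{10}$$
Moreover, $k_0$ is the centered second difference of
$$s\mapsto-\int\frac{\chi(t)\cos((\pi+t)s)}{4\cos^2(t/2)}\,dt.$$
Summation by parts shows that $\sum_sk_0(s)s_+$ is the value of this function at $0$. Thus
$$\sum_sk_0(s)s_+=-\kappa_0\quad\text{for a constant }\kappa_0>0.\tag{11}$$

Our random profiles use the first $d$ resources only. Fix an even $J\ge2$ and put $\Delta:=2w/J$. Give every agent $J$ independent fair bits for each of these resources. Let $s_n\in\mathbb Z^d$ record its numbers of ones, each reduced by $J/2$. Put
$$q_n:=c/N+\Delta s_n,\qquad S:=\sum_ns_n.$$
Then $|q_n-c/N|_\infty\le w$ and $\sum_nq_n-c=\Delta S$. The largest point probability of a coordinate of $S$ is attained at $0$. We call it $p_0$; it has order $(NJ)^{-1/2}$.

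Let $P_n$ denote averaging over the bits of agent $n$. For a function $k$ of $S$, put $\mu:=\prod_n(I-P_n)k$. Then $\mathbb E[\mu Z]=0$ whenever $Z$ is a sum of terms each of which ignores some agent. Removing one agent increases the largest point probability of a coordinate sum by a factor of at most $J+1$. Expanding the product therefore gives
$$\mathbb E|\mu-k|\le p_0^d\sum_{m=1}^N\binom Nm(J+1)^{dm}\,\|D^{Jm}k\|_{\ell^1(\mathbb Z^d)},\tag{12}$$
where $D^{Jm}$ is applied in every coordinate.

### 4.2 The matching lower bound

**Theorem 2.** For all large $N$, every $K$ and every $\Lambda\in[0,\infty]$, each $(\varepsilon,\beta,\Lambda)$-rule satisfies
$$\varepsilon+\beta\ge c_0/\ell.$$
This holds even if the rule is defined only on types of the form $\mathcal X_n=[0,q]\times\{0\}^{K-1}$, $V_n(x)=vx_1-x_1^2/6$.

**Proof.** Multiply all valuations and payments by $3$, which changes only constants. We may assume that $\varepsilon,\beta\le1$. Take $d=1$, $k=k_0(S)$ and
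$$J:=J_0+2\lceil2\log_2(2+\min\{N,\Lambda\})\rceil,$$
where $J_0$ is a large even constant. The constants $C$ below do not depend on $J_0$ until it is fixed in the last step.

*Step 1: welfare.* Give agent $n$ the valuation $(1+q_n)y-y^2/2$ on $[0,q_n]$. The optimum is $x_n=q_n-\Delta S_+/N$, and
$$W=\sum_n(q_n+q_n^2/2)-\Delta S_+-\frac{\Delta^2S_+^2}{2N}.\tag{13}$$
By (10), the first sum contributes at most $CN2^{-(N-1)J}$ to $|\mathbb E[kW]|$, and the last term at most $Cp_0\Delta/N$. For each $s$, the ratio $\mathbb P(S=s)/p_0\le1$ tends to $1$ as $N\to\infty$, uniformly in $J$. By dominated convergence and (11),
$$\mathbb E[kW]\ge\kappa_0p_0\Delta/2\tag{14}$$
for large $N$.

*Step 2: incentives.* We claim that flipping one bit of agent $n$ changes $g_n$ by at most $\gamma:=4\varepsilon+\Delta^2$.

Fix the other agents. Put $r:=c_1-\sum_{m\ne n}q_m$ and $Y:=[0,c_1/N+w]$. If agent $n$ takes $y\in Y$, the others share the excess $(y-r)_+$ equally. Each share is at most $2w\le q_m$. Up to a constant, they lose
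$$\Gamma(y):=(y-r)_++\frac{(y-r)_+^2}{2(N-1)}.$$
Consequently, for every report with domain in $Y$, the quantity $-g_n$ equals $e:=t_n-\Gamma(x_n)$ plus a constant.

Consider two such reports, with allocations $y,y'$ and values $e,e'$. Suppose first that $r$ is not strictly between $y$ and $y'$. Let $v$ be the one-sided derivative of $\Gamma$ at $y$ on the side of $y'$ (either side if $y=y'$). The auxiliary type $z\mapsto(v+y)z-z^2/2$ on $Y$ is bounded by $3$ and receives $y$. Call its value $e''$.

The first type can imitate the auxiliary type, so $e\le e''+\varepsilon$. The auxiliary type can imitate the second type, so
$$e''\le e'+\varepsilon+\tfrac12(y-y')^2+\Gamma(y')-\Gamma(y)-v(y'-y)\le e'+\varepsilon+(y-y')^2.$$
If $r$ lies strictly between $y$ and $y'$, apply this argument twice, through an auxiliary type that receives $r$. By symmetry, $|e-e'|\le4\varepsilon+(y-y')^2$ in all cases. One bit changes $x_n$ by at most $\Delta$, which proves the claim.

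Let $E_l$ average over the first $l$ bits of agent $n$. The function $E_lg_n-E_{l+1}g_n$ ignores these bits and is bounded by $\gamma$. For $l\le J$, at least half of all bits remain, so (10) gives $\mathbb E|E_lk|\le C2^{-l}p_0$. Hence
$$|\mathbb E[k(g_n-P_ng_n)]|\le\gamma\sum_{l<J}\mathbb E|E_lk|\le C\gamma p_0.\tag{15}$$

*Step 3: rebates.* Put $Z:=\sum_nP_ng_n$. We claim that
$$|\mathbb E[kZ]|\le N\kappa_0p_0\Delta/8.\tag{16}$$

Suppose that $\Lambda\le N$. We have $\mathbb E[kZ]=\sum_n\mathbb E[(P_nk)(U_n-W)]$. Properties P3 and P4 give $\sum_n|U_n|\le CN(1+\Lambda)$. By (10),
$$|P_nk|\le CJ^42^{-J}(1+|S|)^{-4}.$$
The first sum in (13) is handled as in Step 1, and the other terms are bounded by $C(1+|S|)^2$. Thus
$$|\mathbb E[kZ]|\le CN(1+\Lambda)J^42^{-J}p_0+CN^22^{-(N-1)J}.$$
Since $1+\Lambda\le2^{J/4}$ and $\Delta=2w/J$, this gives (16) for large $J_0$ and $N$.

Suppose that $\Lambda>N$. Then $2^{-J}\le N^{-4}$. By (9) and $|g_n-P_ng_n|\le J\gamma$, we have $|Z|\le CN^2$ for large $N$. Since $\mathbb E[\mu Z]=0$, inequalities (10) and (12) give
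$$|\mathbb E[kZ]|\le CN^2\,\mathbb E|\mu-k|\le CN^3J2^{-J}p_0.$$
This again gives (16) for large $N$.

*Step 4: conclusion.* Multiply (9) by $k$ and take expectations. By (14)–(16) and $\mathbb E|k|\le p_0$,
$$\kappa_0\Delta/8\le C(\varepsilon+\beta+\Delta^2).$$
Fix $J_0$ so large that the term in $\Delta^2$ is at most half of the left side. Since $J=O(\ell)$, the theorem follows. $\square$

Theorems 1 and 2 determine the trade-off up to constants for every fixed $K$. To reach a small gain $\varepsilon$ with a balanced budget, it is necessary and sufficient that both $N$ and $\Lambda$ be exponentially large in $1/\varepsilon$.

### 4.3 A growing number of resources

The next theorem shows that Theorem 1 cannot hold uniformly in $K$. Its proof uses the pairs of binary codes known from quantum error correction [21].

**Theorem 3.** For all large $N$ and every $K$, each $(\varepsilon,\beta,\infty)$-rule satisfies
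$$\sqrt\varepsilon+\beta\ge c_0\min\{1,K/\log N\}.$$

**Proof.** We may assume that $\varepsilon\le1$. By ignoring some resources, we may assume that $K\le\log N$. By Theorem 2, we may assume that $K$ exceeds a large constant. Take $d=K$.

*Step 1: codes.* Choose a uniformly random basis of $\mathbb F_2^K$. Let $\mathcal C$ be the span of its first $\lfloor K/2\rfloor$ vectors, and let $b$ be the next vector. Put $\Xi:=\{\xi\in\mathcal C^\perp:\xi\cdot b=1\}$.

Each of $b+\mathcal C$ and $\Xi$ consists of at most $2^{K/2}$ fixed nonzero combinations of the basis or of its dual basis. Each such combination is a uniform nonzero vector. At most $2^{0.3K}$ vectors have weight below $K/20$. By the union bound, we can fix a basis for which all members of both sets have weight at least $K/20$.

For $z\in\mathbb Z^K$, define
$$k(z):=\sum_{\xi\in\Xi}\prod_{i=1}^K(-1)^{\xi_iz_i}\tau(z_i).$$
The sum of the signs is $|\Xi|$ if $z\bmod2\in\mathcal C$, is $-|\Xi|$ if $z\bmod2\in b+\mathcal C$, and is zero otherwise. Under $\tau$, both parities have probability $1/2$. Hence $k=(\tau_0-\tau_1)/2$, where $\tau_0$ and $\tau_1$ are the law $\tau^{\otimes K}$ conditioned on these two events. Their one-coordinate marginals are at most $2\tau$. The one-coordinate marginals of $k$ vanish, because every $\xi\in\Xi$ has weight at least $2$.

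*Step 2: a convex function correlated with $k$.* Fix an integer $R\ge1$ with $\sum_{|s|>R}s^2\tau(s)\le1/80$. Let $Y$ be the set of integer points of $[-R,R]^K$ that lie in $\mathcal C$ modulo $2$. With $\mathbf 1$ the vector of ones, put
$$\Phi(z):=\frac1K\max_{y\in Y}\big(2(y+R\mathbf 1)\cdot z-|y|^2\big)=\frac{|z|^2+2R\,\mathbf 1\cdot z-\operatorname{dist}(z,Y)^2}{K}.$$
This function is convex, nondecreasing and $4R$-Lipschitz for $|\cdot|_\infty$, and $\Phi(0)=0$.

Under $\tau_1$, the squared distance to $Y$ is at least $K/20$. Under $\tau_0$, its mean is at most $K/40$: move each coordinate outside $[-R,R]$ into that interval while preserving its parity. The other terms of $\Phi$ are sums of functions of one coordinate. Therefore $\sum_zk(z)\Phi(z)\ge1/80$.

Ratios of binomial coefficients give $0\le1-\mathbb P(S=z)/p_0^K\le|z|^2/N$. Also $\sum_z|k(z)||z|^3\le CK^{3/2}$. For large $N$, it follows that
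$$\mathbb E[k(S)\Phi(S)]\ge p_0^K/100,\qquad\mathbb E|k(S)|\le p_0^K.$$

Let $J$ be the least even integer above $C_1\log N/K$, where $C_1$ is a large constant. By (10),
$$(J+1)^{Km}\|D^{Jm}k\|_{\ell^1}\le(J+1)^{Km}\,2^K(C2^{-Jm})^{K/20}\le2^{-JKm/40}\le N^{-3m}.$$
Then (12) gives $\mathbb E|\mu-k|\le2p_0^K/N^2$. Since $|\Phi(S)|\le4RNJ$, we obtain
$$\mathbb E[\mu\Phi(S)]\ge p_0^K/200,\qquad\mathbb E|\mu|\le2p_0^K.\tag{17}$$

*Step 3: the economy.* On $[0,1]^K$, give agent $n$ the valuation
$$V_n(x):=\frac{\Delta}{4RN}\Big[\Phi\Big(\frac{Nq_n}{\Delta}\Big)-\Phi\Big(\frac{N(q_n-x)}{\Delta}\Big)\Big].$$
It satisfies Assumption 1. By Jensen's inequality and monotonicity, $x_n=q_n-\Delta S/N$ is optimal. Thus $W$ equals $-\Delta\Phi(S)/(4R)$ plus terms that each depend on one agent. By (17),
$$|\mathbb E[\mu W]|\ge\Delta p_0^K/(800R).$$

*Step 4: incentives.* We use an approximate form of the argument in [7]. Fix the other agents. Join two valuations $V^0,V^m$ of agent $n$ by $V^j:=V^0+jv/m$, where $v:=V^m-V^0$. Let $y_j$ be the allocation of type $V^j$. By P2 and P1, respectively,
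$$U_n(V^{j+1})-U_n(V^j)\le\varepsilon+v(y_{j+1})/m,\qquad W(V^{j+1})-W(V^j)\ge v(y_j)/m.$$
Subtracting and summing gives $g_n(V^m)-g_n(V^0)\le m\varepsilon+4/m$. Optimizing over $m$ yields $|g_n-P_ng_n|\le C\sqrt\varepsilon$.

Finally, multiply (9) by $\mu$ and use $\mathbb E[\mu P_ng_n]=0$. We obtain $\Delta\le C(\sqrt\varepsilon+\beta)$. Since $\Delta$ has order $K/\log N$, the theorem follows. $\square$

## 5. Stochastic Dynamic Stability

We now fix $K$ and return to agents who know their valuations only through samples, as in [1].

**Assumption 3.** We have $V_n(x)=\mathbb E\,\psi_n(x;\xi_n)$, and $\psi_n(x;\xi_n)$ has variance at most $s^2$ for every $x\in\mathcal X_n$. Each $V_n$ is $G$-Lipschitz and $\alpha$-strongly concave.

**Algorithm 1.** At iteration $i=1,2,\dots$:

1. *Agent $n$* takes a $(1/i)$-net of $\mathcal X_n$ that contains $0$ and has at most $Ci^K$ points. It draws $Q_i:=i^{K+2}$ independent samples of $\xi_n$.
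2. *Agent $n$* reports the net, with the sample mean of $\psi_n$ at each point. These values are clipped to $[-1,1]$ and rounded to multiples of $1/i$. The value at $0$ is reported as $0$.
3. *The manager* forms the least concave majorant $\hat V_n$ of each report on the convex hull of its points. A malformed report is replaced by the single point $0$.
4. *The manager* applies the balanced rule of Theorem 1 to $\hat V$ and announces $(x^i,t^i)$.

**Theorem 4.** Let Assumptions 1–3 hold, let $N$ be large, and let $x^o$ solve (1). There is $C'=C'(K,w,s,G,\alpha)$ such that the following hold at every iteration $i$.

1. The capacity constraints hold and $\sum_nt_n^i=0$, whatever the agents report.
2. If all agents follow the algorithm, then $x_n^i\in\mathcal X_n$ and $\mathbb E|x^i-x^o|^2\le C'N/i$. Each agent has expected utility at least $-\Lambda-C'/i$.
3. If the other agents follow the algorithm, no strategy raises the expected utility of agent $n$ at iteration $i$ by more than $C/\ell+C'/i$. This holds even if it may discard part of its allocation.

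**Proof.** Each $\hat V_n$ satisfies Assumption 1. In particular, $\hat V_n(0)=0$ because $0$ is an extreme point of its domain. This gives the first statement.

Let $\eta_n$ be the largest error among the values in the prescribed report of agent $n$. Then
$$\mathbb E\eta_n\le s\sqrt{Ci^K/Q_i}+1/i\le C'/i.$$
The domain of $\hat V_n$ lies in $\mathcal X_n$, and concavity gives $\hat V_n\le V_n+\eta_n$ there.

In any profile, replacing $V_n$ by $\hat V_n$ lowers $W$ by at most $\eta_n+C'/i$. To see this, start from an optimal allocation and move $x_n$ to the nearest net point. This loses at most $\eta_n+G/i$ and exceeds each capacity by at most $1/i$. Multiplying all bundles by $1-1/(4wNi)$ restores feasibility. By concavity, this loses at most a further $1/(4wi)$.

Applying this to every agent gives
$$W(V)-\sum_nV_n(x_n^i)\le2\sum_n\eta_n+C'N/i.$$
By strong concavity, the left side is at least $\frac\alpha2|x^i-x^o|^2$. Also $V_n(x_n^i)-t_n^i\ge-\Lambda-\eta_n$ by P4. Taking expectations proves the second statement.

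For the third statement, note that the reports of the other agents do not depend on the behavior of agent $n$. Apply (4) with $\hat V_{-n}$ in place of $V_{-n}$. For any report, the bracket is at most $W(V_n,\hat V_{-n})$. For the prescribed report, it is at least
$$W(\hat V)-\eta_n\ge W(V_n,\hat V_{-n})-2\eta_n-C'/i.$$
On every sample path, the gain is therefore at most $C/\ell+2\eta_n+C'/i$. In the remaining case of Theorem 1, where $\ell$ is bounded, the gain is at most $5\le C/\ell$. $\square$

**Remark 3.** Algorithm 1 is a direct mechanism, so it gives up the short messages and quadratic payments of [1]. We claim neither convergence of its payments nor that they can be computed efficiently. The lower bounds of Section 4 hold regardless of message length and computation.

## 6. Conclusion

We determined how nearly faithful an exactly efficient mechanism can be for bounded concave valuations, a fixed number of resources, and capacities proportional to the population. The least attainable sum of the gain from manipulation and the imbalance per agent has order $1/\log(2+\min\{N,\Lambda\})$. Under individual rationality, a larger population therefore does not make it vanish.

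Two questions remain open. The first is whether $K=o(\log N)$, which is necessary by Theorem 3, is also sufficient for vanishing gain and imbalance when $\Lambda=\infty$. The second is whether the optimal order can be attained with short messages and efficiently computable payments.

## References

[1] S. Garjani, M. Shokri, H. Kebriaei. A systematic approach to mechanism design with stochastic dynamic stability. arXiv:2608.29130, 2026.

[2] P. J. Healy, L. Mathevet. Designing stable mechanisms for economic environments. *Theoretical Economics* 7, 2012.

[3] A. Sinha, A. Anastasopoulos. Distributed mechanism design with learning guarantees. arXiv:1703.05641, 2017.

[4] D. C. Parkes, J. Shneidman. Distributed implementations of Vickrey–Clarke–Groves mechanisms. *AAMAS*, 2004.

[5] T. Tanaka, F. Farokhi, C. Langbort. Faithful implementations of distributed algorithms and control laws. arXiv:1309.4372, 2013.

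[6] J. Green, J.-J. Laffont. *Incentives in Public Decision-Making*. North-Holland, 1979.

[7] B. Holmström. Groves' scheme on restricted domains. *Econometrica* 47, 1979.

[8] D. J. Roberts, A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica* 44, 1976.

[9] M. J. Bailey. The demand revealing process: to distribute the surplus. *Public Choice* 91, 1997.

[10] R. Cavallo. Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments. *AAMAS*, 2006.

[11] H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory* 144, 2009.

[12] M. Guo, V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior* 67, 2009.

[13] H. Moulin. An efficient and almost budget balanced cost sharing method. *Games and Economic Behavior* 70, 2010.

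[14] D. Thirumulanathan, H. Vinay, S. Bhashyam, R. Sundaresan. Almost budget balanced mechanisms with scalar bids for allocation of a divisible good. arXiv:1610.06734, 2016.

[15] M. Guo. Asymptotically optimal public project redistribution without bounded precision: a complex-analytic proof. arXiv:2610.10995, 2026.

[16] S. Nath, T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.

[17] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1991.

[18] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[19] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[20] M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica* 48, 1980.

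[21] A. R. Calderbank, P. W. Shor. Good quantum error-correcting codes exist. *Physical Review A* 54, 1996.
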